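# When Noise Clusters: A Sharp Threshold for Hidden Cluster Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Hidden Cluster Graph, one discards dimensions of a data set until the graph joining nearby points is a disjoint union of cliques. We ask when this is possible for data consisting of independent fair bits, and find an all-or-nothing answer. Consider $n$ points in $d$ dimensions and clusters of size $s$, where $1\ll s\ll n$. If $d$ is below $(2.469\ldots)\cdot ns\ln(n/s)$ by a constant factor, then no choice of dimensions and radius $r\ge1$ yields such a clustering. If $d$ is above this value by a constant factor, then the same data set yields *every* such clustering, and suitable dimensions can be found in randomized polynomial time. At the threshold, a solution has to keep about 27% of the dimensions. Above it, we determine the asymptotically optimal number of dimensions kept. For a bounded number of clusters, the transition occurs at $d=\Theta(n^2)$.

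## 1 Introduction

Combinatorial feature selection, as studied by Charikar et al. [3], looks for a set of dimensions in which given data have some desired structure. Froese, van Bevern, Niedermeier, and Sorge [7] introduced a clustering problem of this kind in which the number of clusters is not prescribed. On binary data, their $L_p$-distances coincide with the Hamming distance for all $p\in\mathbb N$, and the problem reads as follows.

> **Hidden Cluster Graph**
> **Input:** Points $S=(x_1,\dots,x_n)$ in $\{0,1\}^d$, a radius $r$, and an integer $k$.
> **Question:** Is there a set $K\subseteq[d]$ of at least $k$ dimensions for which $G_{K,r}$ is a cluster graph?

Here, $G_{K,r}$ is the graph on $[n]$ in which $u$ and $v$ are adjacent if $x_u$ and $x_v$ differ in at most $r$ dimensions of $K$. A *cluster graph* is a disjoint union of cliques, its *clusters*. The problem is NP-complete over general alphabets [7].

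The intention is that the discarded dimensions are noise and that the cluster graph is the structure they concealed. The requirement is demanding, since all $\binom n2$ pairs must fall on the correct side of $r$. On the other hand, there are $2^d$ sets $K$ to try. This raises the question of the present work: *how many dimensions does it take before pure noise has a hidden cluster graph, and which cluster graphs does it then have?*

**Earlier work.** We know of no previous study of Hidden Cluster Graph on random inputs. The journal version [8] of [7] does not treat the problem, and Bandyapadhyay et al. [1] analyze a related one in the worst case. Jin, Ke, and Wang [9] locate phase transitions for recovering two planted classes, whereas our data contain no signal. In spirit, our question is the one Cover [5] asked about linear classifiers.

Technically, the closest work concerns the binary perceptron, where a sign vector must satisfy independent Gaussian inequalities. For large margins, Li, Schramm, and Zhou [11] attain Stojnic's capacity bound [17] by linear programming followed by discrepancy rounding. We use the same combination. A step that repairs violations of small Euclidean norm also appears in [20]. Our setting differs in three respects: the $\binom n2$ inequalities are generated by only $n$ bits per dimension, $K$ may have any size, and we treat all clusterings simultaneously. Our repair lemma rests on an $\ell_2/\ell_1$ inequality for rank-one measurements of the type proved by Chen, Chi, and Goldsmith [4]. We derive it by Mendelson's small-ball method [14] and use it in dual form, as with the quotient property in compressed sensing [19].

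**Probabilistic preliminaries.** Throughout, the entries of $S$ are independent fair bits, $N:=\binom n2$, and $n\to\infty$. We write $a\ll b$ for $a=o(b)$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $n^{-\omega(1)}$.

A graph is *hidden in $S$* if it equals $G_{K,r}$ for some $K$ and some $r\ge1$. Smaller radii are excluded because they make every $K$ a solution. A graph with at least one edge is *$B$-balanced* if its maximum degree is at most $B$ times its average degree.

We write dimension $j$ as a sign vector $\xi_j\in\{\pm1\}^n$. Let $P$ consist of the $N$ pairs $uv$ and one extra index $\emptyset$. Define $\chi(\xi)\in\{\pm1\}^P$ by $\chi(\xi)_\emptyset:=1$ and $\chi(\xi)_{uv}:=\xi(u)\xi(v)$, and let $W_K:=\sum_{j\in K}\chi(\xi_j)$. Twice the distance of $x_u$ and $x_v$ on $K$ is $(W_K)_\emptyset-(W_K)_{uv}$. Hence,
$$uv\text{ is an edge of }G_{K,r}\iff (W_K)_{uv}\ge |K|-2r. \tag{1}$$
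For $a\in\mathbb R^P$, let $Q_a(\xi):=\langle a,\chi(\xi)\rangle$. For uniform $\xi$, we have $\mathbb EQ_a^2=\|a\|_2^2$.

We use the following known facts, in which $C$ is an absolute constant.

* **(F1)** *Hypercontractivity* [15, Theorem 9.21]. For $q\ge2$, we have $(\mathbb E|Q_a|^q)^{1/q}\le(q-1)\|a\|_2$.
* **(F2)** *Bernstein's inequality* [2, Theorem 2.10], whose moment condition follows from (F1). Suppose that $|X|\le|Q_a|$ for a unit vector $a$ and that $\mathbb EX^2\le\sigma^2$. Then a sum of $D$ independent copies of $X$ exceeds $D\,\mathbb EX+\sigma\sqrt{2Dx}+C_\sigma x$ with probability at most $e^{-x}$, where $C_\sigma$ depends only on $\sigma$.
* **(F3)** *Bounded differences* [2, Theorem 6.2]. If a function of $D$ independent variables changes by at most $b$ when one variable changes, then it deviates from its mean by $z$ or more with probability at most $2e^{-2z^2/(Db^2)}$.
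* **(F4)** *Talagrand's inequality* [18, Chapter 5]. A convex $\lambda$-Lipschitz function of independent signs deviates from its mean by $z$ or more with probability at most $Ce^{-z^2/(C\lambda^2)}$.
* **(F5)** *The Hanson–Wright inequality and random matrix norms* [18, Theorems 6.2.1 and 4.4.5]. Each of the following holds with probability at least $1-2e^{-x}$. For a fixed matrix $A$ with zero diagonal and uniform signs $y$, we have $|y^{\mathsf T}Ay|\le C(\|A\|_F\sqrt x+\|A\|x)$. For a uniform $a\times b$ sign matrix $X$, we have $\|X\|^2\le C(a+b+x)$.
* **(F6)** *Rounding.* Let $A\in\{\pm1\}^{P\times D}$ and $w\in[0,1]^D$. In randomized polynomial time, one can find $w'\in\{0,1\}^D$ with $\|A(w-w')\|_\infty\le C\sqrt{D\ln(e+N/D)}$. This is Spencer's theorem [16] in its constructive form [13], combined with the bit-by-bit rounding of [12].

**Our contributions.** For balanced cluster graphs with $m$ edges, where $n\ll m\ll n^2$, we prove a sharp threshold at
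$$d=c^*\,m\ln(N/m),\qquad c^*\approx4.939.$$
Below it, none of these graphs is hidden in $S$. Above it, all of them are, for one common radius. We also determine which fractions of the dimensions a solution can keep, and give a polynomial-time algorithm that matches these bounds (Section 2).

In Section 3, we show that $O(m\ln(eN/m))$ dimensions suffice to hide all graphs with at most $m$ edges, and that a bounded number of large clusters requires $\Omega(n^2)$ dimensions.

## 2 Many Clusters

Fix $B\ge1$ and let $\mathcal C_m$ be the set of $B$-balanced cluster graphs on $[n]$ with $m$ edges. Note that there are at most $n^n$ cluster graphs on $[n]$. Let $L:=\ln(N/m)$.

Let $Z$ be a standard Gaussian with density $\varphi$. For $\alpha\in(0,1)$, define $\tau_\alpha$ by $\Pr[Z\ge\tau_\alpha]=\alpha$, and let
$$\rho(\alpha):=\varphi(\tau_\alpha)^2/\alpha,\qquad \rho(0):=\rho(1):=0.$$
The function $\rho$ is continuous. It is also strictly unimodal, because the derivative of $\ln\rho$ with respect to $\tau$ is $\varphi(\tau)/\Pr[Z\ge\tau]-2\tau$, and the Gaussian hazard rate has slope less than one. Its maximum $\rho^*\approx0.4049$ is attained at $\alpha^*\approx0.2703$. The same maximization gives Kelley's "27% rule" in psychometrics [10]. We set $c^*:=2/\rho^*$.

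**Theorem 1.** *Let $n\ll m\ll n^2$ and $d=(c+o(1))\,mL$ for a constant $c>0$.*

*i) Let $c\rho(\alpha)>2$ and $r=(\alpha/2+o(1))d$. W.o.p., for every $H\in\mathcal C_m$ there is a set $K$ with $G_{K,r}=H$ and $2r\le|K|\le2r+o(d)$. Given $S$, $r$, and $H$, it can be found in randomized polynomial time.*

*ii) Let $\varepsilon>0$. W.o.p., all $K$ and $r\ge1$ with $G_{K,r}\in\mathcal C_m$ satisfy $c\rho(|K|/d)\ge2-\varepsilon$ and $|K|=2r+o(d)$.*

The following heuristic explains the constant. Keep the $\alpha d$ dimensions that agree best with $H$. This raises $W_K$ to about $d\varphi(\tau_\alpha)/\sqrt m$ on the edges of $H$. On the non-edges, $W_K$ remains centered with variance $\alpha d$, so only about $m$ of them exceed $\sqrt{2\alpha dL}$. The first quantity is the larger one exactly if $c\rho(\alpha)>2$. In Section 2.1 we show that the exceptional pairs can be repaired, and in Section 2.2 that no other choice of $K$ does better.

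By distinguishing the cases $t\le n^{3/2}$ and $t>n^{3/2}$, one sees that
$$n\ll t\ll n^2\quad\text{implies}\quad n\ln n\ll t\ln(N/t). \tag{2}$$
In particular, $n\ln n\ll d\ll n^2$ in Theorem 1.

### 2.1 Above the Threshold: Every Clustering Appears

Let $\|v\|_{(t)}$ be the Euclidean norm of the $t$ entries of $v$ that are largest in absolute value, or of all entries if there are fewer than $t$. Setting these entries to zero is called *trimming*. It moves $v$ by $\|v\|_{(t)}$ in Euclidean norm and leaves entries of absolute value at most $\|v\|_{(t)}/\sqrt t$.

**Lemma 2.** *Let $(\xi_j,I_j)$, $j\in[D]$, be independent copies of a pair $(\xi,I)$, where $\xi$ is uniform and $|I|\le1$. Let $V:=\sum_jI_j\chi(\xi_j)$. Suppose that $\mathbb E[I^2Q_a^2]\le\sigma^2\|a\|_2^2$ for all $a$ supported on $R\subseteq P$. Then, for $t\in\mathbb N$, $\delta\in(0,1)$, and $z>0$, with probability at least $1-e^{-z}$,*
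$$\|(V-\mathbb EV)_R\|_{(t)}\le\frac{\sigma\sqrt{2Dx}+C_\sigma x}{1-\delta},\qquad x:=t\ln\Big(\frac{3e}\delta\Big(1+\frac{|R|}t\Big)\Big)+z.$$

*Proof.* The left-hand side is the maximum of $\langle a,V-\mathbb EV\rangle$ over unit vectors $a$ supported on $\min(t,|R|)$ elements of $R$. There are at most $(e(1+|R|/t))^t$ supports. For each of them, take a $\delta$-net of the unit sphere with at most $(3/\delta)^t$ elements. Restricting $a$ to these nets retains at least a $(1-\delta)$-fraction of the maximum. Now apply (F2) to $X=IQ_a$ for each net element and take a union bound. □

Unless stated otherwise, we apply Lemma 2 with $\delta=1/2$ and with $\sigma=1$, which is always admissible.

The next lemma says that a reserve of $D$ dimensions can make any correction of Euclidean norm up to a constant times $D$, with a small error in each entry.

**Lemma 3.** *There are absolute constants $c_0,C_0>0$ with the following property. Let $J$ be a fixed set of $D\ge n$ dimensions and let $\Lambda:=C_0\sqrt{D\ln(e+N/D)}$. W.o.p., for every $b\in\mathbb R^P$ with $\|b\|_2\le c_0D$, there is a set $K\subseteq J$ with*
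$$\big\|W_K-\tfrac D2e_\emptyset-b\big\|_\infty\le\Lambda.$$
*Such a set can be found in randomized polynomial time.*

*Proof.* Let $c_1:=1/600$, $\ell:=\ln(e+N/D)$, and $t:=\lceil\gamma D/\ell\rceil$ for a small absolute constant $\gamma$. Since $1+|P|/t\le(2/\gamma)e^{2\ell}$, we have
$$t\ln\big(6e(1+|P|/t)\big)\le2\gamma\big(\ln(12e/\gamma)+2\big)D.$$
Thus, for sufficiently small $\gamma$, Lemma 2 yields
$$\|W_J-De_\emptyset\|_{(t)}\le \frac{c_1D}2\ \text{ w.o.p.},\qquad \mathbb E\Big\|\sum_{j\in J}\epsilon_j\chi(\xi_j)\Big\|_{(t)}\le \frac{c_1D}8, \tag{3}$$
where the $\epsilon_j$ are independent signs. For the first bound take $z=\gamma D$, and for the second integrate over $z$.

Let $T:=\{a:\|a\|_2=1,\ \|a\|_1\le\sqrt t\}$ and $f(y):=\min(|y|,1)$. For $a\in T$, (F1) and the Paley–Zygmund inequality give $\Pr[|Q_a|\ge1/2]\ge1/144$. Hence $\mathbb Ef(Q_a)\ge1/288$. Trimming shows that $\langle a,v\rangle\le2\|v\|_{(t)}$ for all $a\in T$ and all $v$. By symmetrization and contraction [2, Chapter 11] and by (3),
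$$\mathbb E\sup_{a\in T}\sum_{j\in J}\big(\mathbb Ef(Q_a)-f(Q_a(\xi_j))\big)\le2\,\mathbb E\sup_{a\in T}\sum_{j\in J}\epsilon_jQ_a(\xi_j)\le \frac{c_1D}2.$$
By (F3), the supremum on the left is at most $c_1D$ w.o.p. In that case, $\sum_j|Q_a(\xi_j)|\ge c_1D$ for all $a\in T$. It follows that
$$\sum_{j\in J}|Q_a(\xi_j)|+\frac D{\sqrt t}\|a\|_1\ge c_1D\|a\|_2\qquad\text{for all }a\in\mathbb R^P,$$
because for unit vectors outside $T$ the second term alone suffices.

The left-hand side is the support function of the compact convex set
$$\Big\{\sum_{j\in J}y_j\chi(\xi_j):y\in[-1,1]^J\Big\}+\big[-D/\sqrt t,\ D/\sqrt t\,\big]^P.$$
This set therefore contains the Euclidean ball of radius $c_1D$ around the origin.

By (3) and trimming, $W_J=De_\emptyset+v'+v''$ with $\|v'\|_2\le c_1D/2$ and $\|v''\|_\infty\le D/\sqrt t$. Let $c_0:=c_1/4$. If $\|b\|_2\le c_0D$, then $2b-v'$ lies in the ball. Thus, some $y\in[-1,1]^J$ satisfies $\|\sum_jy_j\chi(\xi_j)-2b+v'\|_\infty\le D/\sqrt t$. The weights $w_j:=(1+y_j)/2\in[0,1]$ then satisfy
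$$\Big\|\sum_{j\in J}w_j\chi(\xi_j)-\tfrac D2e_\emptyset-b\Big\|_\infty\le D/\sqrt t\le\sqrt{D\ell/\gamma}.$$
We find such weights by linear programming and round them using (F6). □

For $H\in\mathcal C_m$ with edge set $E$, we measure how well a dimension $\xi$ agrees with $H$ by its *score*
$$Y=Y(\xi):=m^{-1/2}\sum_{uv\in E}\xi(u)\xi(v).$$

**Lemma 4.** *Let $m\ll n^2$. Fix a Lipschitz function $f$ and a function $g\colon\mathbb R\to[0,1]$ with bounded first and second derivatives. Uniformly in $H\in\mathcal C_m$,*

*i) $\mathbb Ef(Y)=\mathbb Ef(Z)+o(1)$,*

*ii) $\mathbb E[g(Y)\xi(u)\xi(v)]$ equals $(\mathbb Eg'(Z)+o(1))/\sqrt m$ for all edges $uv$ and equals $0$ for all non-edges, and*

*iii) $\mathbb E[g(Y)Q_a^2]\le(\mathbb Eg(Z)+o(1))\|a\|_2^2$ for all $a$ supported on the non-edges.*

*Proof.* For a cluster $A$ with $m_A$ edges, let $y_A:=\sqrt{m_A/m}$ and $T_A:=m_A^{-1/2}\sum_{uv\subseteq A}\xi(u)\xi(v)$. For singletons, let $T_A:=0$. Then $Y=\sum_Ay_AT_A$ with $\sum_Ay_A^2=1$. The nonzero $T_A$ are independent, have mean zero and variance one, and have bounded third moments by (F1). Since the maximum degree is at most $2Bm/n$, we have $y_A\le2B\sqrt m/n=o(1)$. Lyapunov's central limit theorem, together with $\mathbb EY^2=1$, gives (i).

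For (ii), expand $g(Y)$ around $Y-y_AT_A$, which is independent of $T_A$. Using (i) for $g'$, we get
$$\mathbb E[g(Y)T_A]=y_A\,\mathbb Eg'(Y-y_AT_A)+O(y_A^2)=y_A\big(\mathbb Eg'(Z)+o(1)\big).$$
By symmetry, all edges of $A$ contribute equally, so dividing by $\sqrt{m_A}$ gives the claim for edges. Flipping all signs in one cluster preserves $Y$ and negates $\xi(u)\xi(v)$ for each pair leaving that cluster. This gives the claim for non-edges.

For (iii), split $Q_a$ into parts $Q_{AA'}$, one for each unordered pair of distinct clusters. For two different such pairs, some cluster belongs to exactly one of them. Flipping it shows that all mixed terms in $\mathbb E[g(Y)Q_a^2]$ vanish. The variable $Y':=Y-y_AT_A-y_{A'}T_{A'}$ is independent of $Q_{AA'}$, and $\mathbb E(Y-Y')^2=o(1)$. By the Cauchy–Schwarz inequality, (F1), and (i),
$$\mathbb E[g(Y)Q_{AA'}^2]\le\big(\mathbb Eg(Y')+o(1)\big)\mathbb EQ_{AA'}^2=\big(\mathbb Eg(Z)+o(1)\big)\mathbb EQ_{AA'}^2.$$
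Summing over all pairs of clusters proves (iii). □

We can now select dimensions by their score and repair the outcome.

*Proof (Theorem 1(i)).* Let $\delta\in(0,1/2)$ be a small constant, to be fixed below. Reserve the last $D:=\lfloor\delta d\rfloor$ dimensions and assume that they have the property in Lemma 3. Since $D\gg m$, we have $\Lambda\le C_0\sqrt{\delta dL}$ for large $n$. Let $d':=d-D$ and $\alpha':=(\alpha-\delta/2)/(1-\delta)$, and define
$$g(y):=\Pr\big[y+\delta Z\ge\tau_{\alpha'}\sqrt{1+\delta^2}\,\big].$$
Then $\mathbb Eg(Z)=\alpha'$ and $\mu:=\mathbb Eg'(Z)=\varphi(\tau_{\alpha'})/\sqrt{1+\delta^2}$.

*Selection.* Draw an independent uniform number from $[0,1]$ for each $j\le d'$. Given $H$, put $j$ into $K_1$ if its number is at most $g(Y(\xi_j))$. Let $V:=W_{K_1}$ and
$$\theta_+:=d'\mu/\sqrt m,\qquad\theta_-:=(1+2\delta)\sqrt{2(\alpha'+\delta)dL}.$$
We apply Lemma 2 twice, with $I_j$ indicating $j\in K_1$ and with $z:=2n\ln n$. By this choice of $z$, both conclusions hold w.o.p. for all $H\in\mathcal C_m$ simultaneously.

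First, take $R=E\cup\{\emptyset\}$ and $t=m+1$. Then $x=o(d)$, so $\|(V-\mathbb EV)_R\|_2=o(d)$. By Lemma 4, $\mathbb EV_\emptyset=\alpha'd'+o(d)$, and $\mathbb EV_{uv}=\theta_++o(d/\sqrt m)$ for every edge. Thus, $V_R$ is within Euclidean distance $o(d)$ of the vector with entry $\alpha'd'$ at $\emptyset$ and entries $\theta_+$ on $E$.

Second, let $R$ be the set of non-edges. By Lemma 4, we have $(\mathbb EV)_R=0$ and may take $\sigma^2=\alpha'+\delta$. We use our $\delta$ and $t:=\lceil m/\min(L,\sqrt{m/n})\rceil$. Then $n\ll t\ll m$ and $\ln(N/t)=(1+o(1))L$. By (2), we get $x=(1+o(1))tL=o(d)$. Consequently, for large $n$,
$$\|V_R\|_{(t)}\le\theta_-\sqrt t=o(d).$$
Trimming thus moves $V_R$ by $o(d)$ and leaves entries of at most $\theta_-$.

*Repair.* As first $n\to\infty$ and then $\delta\to0$,
$$\frac{\theta_+-\theta_-}{\sqrt{dL}}\to\sqrt c\,\varphi(\tau_\alpha)-\sqrt{2\alpha}.$$
This limit is positive because $c\rho(\alpha)>2$. Hence we can fix $\delta$ such that $\theta_+-\theta_-\ge5\Lambda$ for large $n$.

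Let $\theta:=(\theta_++\theta_-)/2$, which is $o(d)$. Define $U\in\mathbb R^P$ to equal $\theta_+$ on the edges, the trimmed vector on the non-edges, and $2r+\theta-D/2$ at $\emptyset$. The last value is $\alpha'd'+o(d)$, so $\|U-V\|_2=o(d)$. Lemma 3 with $b:=U-V$ yields a set $K_2$ of reserved dimensions such that $K:=K_1\cup K_2$ satisfies
$$\big\|W_K-U-\tfrac D2e_\emptyset\big\|_\infty\le\Lambda.$$
Therefore, $|K|-2r$ lies in $[\theta-\Lambda,\theta+\Lambda]$, and so $2r\le|K|\le 2r+o(d)$. On the edges of $H$, the entries of $W_K$ are at least $\theta_+-\Lambda>\theta+\Lambda$. On the non-edges, they are at most $\theta_-+\Lambda<\theta-\Lambda$. By (1), $G_{K,r}=H$. □

### 2.2 Below the Threshold: No Clustering Appears

We treat small and large sets $K$ separately, dividing at $k_0:=n/\ln^4n$. A cluster graph has no induced $P_3$, that is, no induced path on three vertices. For small sets, this obstruction is enough.

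**Lemma 5.** *Fix $B\ge1$ and $\eta>0$, and let $d\le n^3$. W.o.p., no graph $G_{K,r}$ with $|K|\le k_0$ and $r\ge1$ is a $B$-balanced cluster graph with at most $(1-\eta)N$ edges.*

*Proof.* We may assume that $r$ is an integer with $1\le r<k:=|K|$. There are $\exp(O(n/\ln^3n))$ such pairs $(K,r)$. It thus suffices to bound the probability for a fixed pair by $\exp(-\Omega(n/\ln^2n))$. Let $q$ be the fraction of $\{0,1\}^k$ lying in a Hamming ball of radius $r$. In each of the following three cases, we apply (F3) to the $n$ independent points.

If $q>1-\eta/2$, then the expected number of edges exceeds $(1-\eta/2)N$. One point affects fewer than $n$ edges. So there are at most $(1-\eta)N$ edges only with probability $e^{-\Omega(n)}$.

If $q<1/(2Bn)$, then the expected size of a maximum matching is at most $qN\le n/(4B)$. A $B$-balanced cluster graph has at least $n/B$ non-isolated vertices and hence a matching of size at least $n/(3B)$. Again, this has probability $e^{-\Omega(n)}$.

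Now let $1/(2Bn)\le q\le1-\eta/2$. Then $r/k=\Omega(1/\ln n)$: if $r\le k/4$, then $q\le e^{-k/8}$, so $k=O(\ln n)$, while $r\ge1$.

Let $f$ be the indicator function of the ball around $0$ in $\mathbb F_2^k$, and let $y$ be uniform in this ball. Since $\binom k{r-i}\ge\binom ki$ for $i\le r/2$, the expected weight of $y$ is at least $r/2$. For a nonempty set $A\subseteq[k]$, pick $i\in A$ and pair each vector of the ball having a 1 in position $i$ with the vector obtained by clearing that position. Exactly one vector of each pair has odd weight on $A$. Thus, $y$ has odd weight on $A$ with probability at least $\Pr[y_i=1]\ge r/(2k)$. For the Fourier coefficients of $f$, this means $\hat f(A)\le q(1-r/k)$. By Parseval's identity, three given points form a triangle with probability
$$\sum_{A\subseteq[k]}\hat f(A)^3\le q^3+q(1-r/k)(q-q^2)=q^2-q^2(1-q)\,r/k.$$
The first point is adjacent to both others with probability $q^2$. So the three points induce a $P_3$ with probability $\Omega(q^2/\ln n)$.

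Let $\Pi$ be the maximum number of vertex-disjoint induced $P_3$'s. We claim that $\mathbb E\Pi=\Omega(n/\ln n)$. For $q\ge1/12$, this follows by considering $\lfloor n/3\rfloor$ disjoint triples. Otherwise, form $\lfloor n/\nu\rfloor$ disjoint groups of size $\nu:=\min(n,\lfloor1/(4q)\rfloor)\ge3$, and note that $\nu q=\Omega(1)$. Given the positions of three points of a group, with probability at least $1-3\nu q\ge1/4$ no other point of the group is adjacent to any of them. The graph induced by a group thus has, in expectation, $\Omega(\nu^3q^2/\ln n)=\Omega(\nu/\ln n)$ connected components that are $P_3$'s. This proves the claim.

Changing one point changes $\Pi$ by at most one. Hence $\Pr[\Pi=0]\le\exp(-\Omega(n/\ln^2n))$. □

For large sets $K$, we show that no selection of dimensions can remove the Gaussian tail of the distances.

**Lemma 6.** *There is an absolute constant $C_1$ with the following property. Let $n\ln n\le d\le n^3$, $n\le h\le N$, and $\kappa\ge0$. Suppose that*
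$$M:=N\Pr[Z\ge\kappa+1]\ \ge\ \max\big\{n\ln^5n,\ C_1\big(d+h\ln(eN/h)\big)\big\}.$$
*Then w.o.p., for every $K$ with $|K|\ge k_0$, more than $h$ pairs satisfy $(W_K)_{uv}\ge\kappa\sqrt{|K|}$.*

*Proof.* Call such pairs *close*, and let $k:=|K|$. Let $X_K$ be the sign matrix whose rows are the first $n':=\lfloor n/2\rfloor$ points restricted to $K$. By (F5) with $x=k\ln(ed/k)+n$ and a union bound, w.o.p. all $K$ satisfy
$$\|X_K\|^2/k\le\lambda^2:=C'\big(n/k+\ln(ed/k)\big) \tag{4}$$
for an absolute constant $C'$. For $k\ge k_0$, we have $\lambda^2=O(\ln^4n)=o(M/n)$.

Fix $K$ and condition on a matrix $X_K$ satisfying (4). Let $y\in\{\pm1\}^k$ represent one of the remaining points, and put $w:=X_Ky/\sqrt k$. Let $t:=\lceil4h/n\rceil$, which is at most $n'$ if $C_1$ is large. Consider
$$F_1:=\Big(\sum_v(w_v-\kappa)_+^2\Big)^{1/2}\qquad\text{and}\qquad F_2:=\|w\|_{(t)}.$$
Both are convex $\lambda$-Lipschitz functions of $y$, and each $w_v$ is a normalized sum of $k$ independent signs.

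Since $M\ge n$, we have $\kappa=O(\sqrt{\ln n})=o(k^{1/6})$. In this range, binomial tails are asymptotically equal to Gaussian tails [6, Chapter VII]. Thus,
$$\mathbb EF_1^2\ge n'\Pr[w_v\ge\kappa+1]\ge(1-o(1))M/n.$$
By (F4), the variance of $F_1$ is $O(\lambda^2)$, and so $\mathbb EF_1\ge0.9\sqrt{M/n}$ for large $n$.

On the other hand, $\mathbb Ee^{w_v^2/4}\le\sqrt2$. Jensen's inequality gives $\exp(\mathbb EF_2^2/(4t))\le\sqrt2\,n'/t$. Hence,
$$\mathbb EF_2^2\le20(h/n)\ln(eN/h)\le0.01\,M/n$$
if $C_1$ is large.

If $y$ is close to at most $t$ of the first $n'$ points, then $F_1\le F_2$. By (F4), this has probability $\exp(-\Omega(M/(n\lambda^2)))$. If there are at most $h$ close pairs in total, then it happens for at least $n/4$ of the remaining points. These points are independent and $M/\lambda^2\gg n$. So the probability is at most
$$2^n\exp\big(-\Omega(M/\lambda^2)\big)\le\exp(-c_2M/\lambda^2),$$
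where $c_2>0$ is an absolute constant that does not depend on $C_1$. Finally,
$$\lambda^2\ln\tbinom dk\le C'\big(n\ln(ed/k)+k\ln^2(ed/k)\big)=O(d),$$
which is at most $c_2M/2$ if $C_1$ is large. A union bound over $k$ and $K$ completes the proof. □

We also need a rough upper bound on the average of $W_K$ over the edges. Let $\psi(\beta):=\sqrt\beta\ln(e/\beta)$. This function is at most $2$ on $(0,1]$ and tends to $0$ as $\beta\to0$.

**Lemma 7.** *Fix $B\ge 1$ and let $n\ln n\ll d\le n^3$. There is a constant $C_B$ such that w.o.p. the following holds. For every $K$ with $k:=|K|\ge k_0$, and for every $B$-balanced graph $([n],E)$ that is a cluster graph or the complement of one,*
$$\Big|\frac1{|E|\sqrt k}\sum_{uv\in E}(W_K)_{uv}\Big|\le\big(C_B\,\psi(k/d)+o(1)\big)\sqrt{d/|E|}+o(1).$$

*Proof.* Twice the sum is a quadratic form in $nk$ signs. Its matrix is block diagonal with $k$ copies of the adjacency matrix, so it has Frobenius norm $\sqrt{2k|E|}$ and operator norm at most $2B|E|/n$. Apply (F5) with $x:=k\ln(ed/k)+2n\ln n$, which permits a union bound over all sets and graphs. The left-hand side is then
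$$O\big(\sqrt{x/|E|}+Bx/(n\sqrt k)\big).$$
The claim follows from $n\ge\sqrt{|E|}$, $n\ln n\ll d$, and $\ln n\ll\sqrt{k_0}$. □

*Proof (Theorem 1(ii)).* Let $\delta\in(0,1)$ be a small constant and $\kappa:=\sqrt{(2-\delta)L}$. Lemma 6 applies with $h=m$, because
$$M=Ne^{-(1-\delta/2+o(1))L}\ge me^{\delta L/3}=m^{1-\delta/3}N^{\delta/3},$$
which grows faster than both $mL$ and $n\ln^5n$. Assume the conclusions of Lemmas 5–7.

Let $H=G_{K,r}\in\mathcal C_m$ with $r\ge1$. Write $k:=|K|$, $\beta:=k/d$, and $\theta:=k-2r$. By Lemma 5, we have $k\ge k_0$. Since $H$ has only $m$ edges, Lemma 6 and (1) imply $\theta>\kappa\sqrt k$. So every edge satisfies
$$\frac{(W_K)_{uv}}{\sqrt k}\ge\frac\theta{\sqrt k}>\kappa=\Big(\sqrt{(2-\delta)/c}+o(1)\Big)\sqrt{d/m}. \tag{5}$$
Comparing (5) with Lemma 7 has two consequences. First, $0<\theta=O(d/\sqrt m)$, and thus $|K|=2r+o(d)$. Second, $\beta\ge\beta_0$ for a constant $\beta_0>0$ depending only on $B$ and $c$.

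Let $Y$ be the score with respect to $H$. Summing (5) over the edges gives
$$\sum_{j\in K}Y(\xi_j)\ge\Big(\sqrt{(2-\delta)\beta/c}-o(1)\Big)d. \tag{6}$$
For an upper bound, fix $\tau\in\mathbb R$. Apply (F2) with $x=2n\ln n=o(d)$ to $(Y-\tau)_+-(-\tau)_+$, whose absolute value is at most $|Y|$. By Lemma 4(i), w.o.p. all $H\in\mathcal C_m$ and all $K$ satisfy
$$\sum_{j\in K}Y(\xi_j)\le\tau k+\sum_{j=1}^d\big(Y(\xi_j)-\tau\big)_+\le\big(\tau\beta+\mathbb E(Z-\tau)_++o(1)\big)d. \tag{7}$$
The infimum of $\tau\beta+\mathbb E(Z-\tau)_+$ over $\tau$ equals $\sqrt{\beta\rho(\beta)}$. It is attained at $\tau_\beta$ if $\beta<1$ and approached as $\tau\to-\infty$ if $\beta=1$. By compactness, finitely many values of $\tau$ come within $\delta$ of the infimum for all $\beta\in[\beta_0,1]$. Using (7) for these values and comparing with (6), we obtain, for large $n$,
$$\sqrt{\rho(\beta)}\ge\sqrt{(2-\delta)/c}-2\delta/\sqrt{\beta_0}.$$
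For sufficiently small $\delta$, this gives $c\rho(\beta)\ge2-\varepsilon$. □

A hidden graph stays hidden when dimensions are added. Theorem 1 therefore yields the threshold.

**Corollary 8.** *Let $n\ll m\ll n^2$ and $\varepsilon>0$.*

*i) If $d\ge(c^*+\varepsilon)mL$, then w.o.p. every graph in $\mathcal C_m$ is hidden in $S$.*

*ii) If $d\le(c^*-\varepsilon)mL$, then w.o.p. no graph in $\mathcal C_m$ is hidden in $S$.*

For clusters of equal size $s$, we have $m=n(s-1)/2$, which gives the threshold stated in the abstract.

Theorem 1 also determines the objective value. For $c>c^*$, let $\alpha_c$ be the larger root of $c\rho(\alpha)=2$. Then the largest set of dimensions producing $H$ has size $(\alpha_c+o(1))d$ for *every* $H\in\mathcal C_m$. To first order, maximizing the number of retained dimensions thus prefers none of these clusterings to another. As $c$ decreases to $c^*$, the interval of possible fractions shrinks to the point $\alpha^*\approx27\%$.

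## 3 Few Clusters and Arbitrary Graphs

With a bounded number of clusters, the score is no longer asymptotically Gaussian and $L$ is bounded. Our lemmas still determine the order of magnitude of the transition. They also show that, when $d$ is much larger than the threshold, discarding a vanishing fraction of the dimensions is enough.

**Theorem 9.**

*i) There is an absolute constant $C$ with the following property. Let $n\le m\le N$, $\ell:=\ln(eN/m)$, and $d\ge Cm\ell$. Then there is a radius $r\ge1$ such that w.o.p. every graph on $[n]$ with at most $m$ edges equals $G_{K,r}$ for some $K$ with $|K|\ge d-C\sqrt{dm\ell}$.*

*ii) For every $\eta>0$ there is $c_\eta>0$ such that, if $d\le c_\eta n^2$, then w.o.p. no cluster graph with between $\eta N$ and $(1-\eta)N$ edges is hidden in $S$.*

*Proof.* (i) Reserve $D$ dimensions, where $m\le D\le d/2$ is chosen below. Then $\Lambda\le C_0\sqrt{d\ell}$ in Lemma 3. Keep all other dimensions, and let $V$ be the sum of their vectors $\chi(\xi_j)$. Apply Lemma 2 with $I=1$, $t=z=m$, and $R$ the set of all pairs. W.o.p., it gives $\|V_R\|_{(m)}\le C_2\sqrt{dm\ell}$ for an absolute constant $C_2$. Let $C_3:=C_2+3C_0$ and $\theta:=C_3\sqrt{d\ell}$.

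Given a graph $H$ with at most $m$ edges, obtain $U$ from $V$ by trimming $V_R$ and then setting the entries on the edges of $H$ to $2\theta$. Then
$$\|U-V\|_2\le C_2\sqrt{dm\ell}+3\theta\sqrt m\le4C_3\sqrt{dm\ell}.$$
Choose $D:=\lceil(1+4C_3/c_0)\sqrt{dm\ell}\,\rceil$, which lies in $[m,d/2]$ if $C$ is large. Lemma 3 with $b:=U-V$ extends the kept dimensions to a set $K$ on which twice the distance of $x_u$ and $x_v$ is within $2\Lambda$ of $d-D/2-U_{uv}$.

Define $r$ by $2r=d-D/2-\theta$. Since $\theta\le C_3d/\sqrt m=o(d)$, we have $r\ge1$. Edges have $U_{uv}>\theta+2\Lambda$, and non-edges have $U_{uv}\le C_2\sqrt{d\ell}<\theta-2\Lambda$. Hence $G_{K,r}=H$, and at most $D$ dimensions are discarded.

(ii) By adding dimensions, we may assume $d=\lfloor c_\eta n^2\rfloor$. Choose an absolute constant $h_0\in(0,1)$ such that Lemma 6 applies with $\kappa=1$ and $h=\lceil h_0N\rceil$ whenever $c_\eta$ is small enough. Let $\zeta:=h_0/2$.

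Suppose that $H=G_{K,r}$ is a cluster graph as in the statement, and write $k:=|K|$ and $\theta:=k-2r$. Both $H$ and its complement are $(1/\eta)$-balanced. By Lemma 5, we have $k\ge k_0$. If $c_\eta$ is small enough, then Lemma 7 shows that the averages of $W_K$ over the edges and over the non-edges both lie in $[-\zeta\sqrt k,\zeta\sqrt k]$. By (1), $\theta$ lies between these averages, so $|\theta|\le\zeta\sqrt k$.

By Lemma 6, more than $h_0N$ pairs have $(W_K)_{uv}\ge\sqrt k$, and all of them are edges. Every other edge has $(W_K)_{uv}\ge-\zeta\sqrt k$. The sum of $W_K$ over the edges therefore exceeds $(h_0-\zeta)N\sqrt k=\zeta N\sqrt k$. This contradicts the bound on their average. □

In particular, noise splits into two clusters of equal size only if $d=\Omega(n^2)$. With a constant factor more dimensions, it hides all $2^N$ graphs on $[n]$, each obtained by discarding $O(n\sqrt d)$ dimensions.

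Combining the two sections excludes all coarser clusterings below the threshold as well.

**Corollary 10.** *Fix $B\ge1$ and $\varepsilon,\eta>0$. Let $n\ll m\ll n^2$ and $d\le(c^*-\varepsilon)\,m\ln(N/m)$. W.o.p., no $B$-balanced cluster graph with between $m$ and $(1-\eta)N$ edges is hidden in $S$.*

*Proof.* There are at most $N$ edge counts, so it suffices to consider, for each $n$, the count $m'$ for which the failure probability is largest. Passing to subsequences, we may assume that $m'/N$ converges. If the limit is zero, then $m'\ln(N/m')\ge m\ln(N/m)$ for large $n$, and Corollary 8(ii) applies. Otherwise, Theorem 9(ii) applies, since $d\ll n^2$. □

## 4 Outlook

Our null model consists of fair bits. For biased bits or real-valued noise, the $L_p$-distance of two points contains terms that depend on one point only. It is open whether the constant $c^*$ survives these terms and whether it depends on $p$. For two clusters, we have determined only the order of the transition, and the first clustering may appear at a smaller constant times $n^2$ than the last one. Clusters of bounded size are not covered by our sharp threshold.

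A further direction is to plant a true clustering in some of the dimensions. One may then ask how strong it must be before an optimal solution of Hidden Cluster Graph prefers it to the spurious clusterings found here.
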